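# Empirical Mechanism Design over a Continuum: Polynomial Bounds for Smoothed Games with Interior Equilibria

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A designer who simulates finitely many settings of a mechanism may miss a narrow range of settings in which every undesirable equilibrium disappears. We show that, in randomly perturbed games, polynomially much data controls this risk. Our games have any number of players, scalar strategies, smooth payoffs strongly concave in own strategy, and interior equilibria, possibly exponentially many. The mechanism has a fixed number $p$ of real parameters, and marginal payoffs are perturbed by small random polynomials of degree $O(p)$. With high probability, a grid of polynomial size and polynomially many sampled payoff functions approximate the best worst-equilibrium value of a Lipschitz objective over the entire continuum, and identify a nearly optimal setting. Affine perturbations are not enough: even with one parameter, the grid may then need exponential size. The bounds concern data rather than computation.

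**Keywords:** Empirical Mechanism Design, Game Theory, Smoothed Analysis

## 1. MOTIVATION

In 2004 the organizers of a supply-chain trading competition raised storage costs to discourage early procurement, and the measure failed. Vorobeychik, Kiekintveld, and Wellman [16] asked whether any reasonable storage cost would have worked. They simulated six values and concluded that probably none in the surrounding interval would.

To pass from six values to an interval, they assumed that the worst equilibrium outcome is a Lipschitz function of the parameter. Their consistency theorem, in turn, requires finitely many parameter values and a unique equilibrium at each. Both restrictions address a real difficulty. One bad equilibrium may vanish just before another appears, leaving a *window* in which the mechanism works. With exponentially many equilibria, counting arguments allow that window to be exponentially narrow, even in a randomly perturbed game.

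We prove that the inference from a grid to a continuum is nevertheless valid for a broad class of smoothed games. Suppose that $m$ players choose real numbers, payoffs are smooth and strongly concave in own strategy, and equilibria are interior. Perturb the marginal payoffs by random polynomials of degree $O(p)$ with coefficients of size $\sigma$. Then, with probability $1-\gamma$, whatever any setting guarantees against all exact equilibria, some grid point guarantees up to $\delta$ against all $\varepsilon$-equilibria (Theorem 7). For fixed $p$, both $1/\varepsilon$ and the grid size are polynomial in $m$, $1/\sigma$, $1/\delta$, $1/\gamma$, and the smoothness bounds. A polynomial sample bound follows (Corollary 8). We assume neither uniqueness of equilibrium nor continuity of the equilibrium correspondence.

This does not follow from accuracy at each fixed setting. Affine perturbations already give such accuracy (Proposition 2), yet they leave exponentially narrow windows intact (Proposition 1). Our main step is a dichotomy that holds at all settings at once: either a bad equilibrium exists robustly, or the bad near-equilibria lie in boundedly many patches of bounded dimension. This reduces the question to a dimension that does not depend on $m$.

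## 2. PRELIMINARIES

Player $i\in\{1,\dots,m\}$ chooses $x_i\in[0,1]$ and receives $u_i(x)$, where $x\in X=[0,1]^m$. A profile is an *$\varepsilon$-equilibrium* if no player can gain more than $\varepsilon$ by deviating. The *marginal payoff field* $F$ has components $F_i=\partial u_i/\partial x_i$.

Its Jacobian in $x$ is $J$, with singular values $s_1\le s_2\le\cdots$, where $s_j=\infty$ for $j>m$. Unmarked norms are Euclidean or operator norms.

DEFINITION 1. *A game is* $\mu$-interior, *for $\mu>0$, if for every $i$ we have $\partial F_i/\partial x_i\le-\mu$ on $X$, $F_i\ge\mu$ when $x_i=0$, and $F_i\le-\mu$ when $x_i=1$.*

Best responses in such a game are unique, so all Nash equilibria are pure. They exist, and they are exactly the zeros of $F$ in $X$. If $F$ is $P$-Lipschitz, player $i$ has room to move $|F_i|/P$ in the direction of $F_i$, gaining at least $F_i^2/(2P)$. Every $\varepsilon$-equilibrium therefore satisfies
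$$|F(x)|\le\sqrt{2mP\varepsilon}.\tag{1}$$

DEFINITION 2. *A field is* $r$-robust *on a closed ball if every continuous field within uniform distance $r$ of it on that ball has a zero there.*

## 3. THE MODEL

The designer chooses $\theta\in\Theta=[0,1]^p$, where $p\ge1$ is fixed, and the players then play the induced game. Welfare is a 1-Lipschitz function $W:X\times\Theta\to[0,1]$, fixed in advance. Let $\mathcal N_\varepsilon(\theta)$ be the set of $\varepsilon$-equilibria, and put
$$\underline W_\varepsilon(\theta)=\min_{x\in\mathcal N_\varepsilon(\theta)}W(x,\theta),\qquad \underline W=\underline W_0 .$$
Following [16], the designer is pessimistic and seeks $\sup_\Theta\underline W$.

We start from any family of $\mu$-interior games whose field $\bar F(x,\theta)$ extends to a $C^{3p+2}$ map on $\Omega\times\Theta$, where $\Omega=[-1,2]^m$.

DEFINITION 3. *A* perturbation of degree $D$ *is a polynomial map $\omega(x,\theta)$ into $\mathbb R^m$, of degree at most $D$, whose $N$ coefficients are independent and uniform on $[-\sigma,\sigma]$. The perturbed field is $F=\bar F+\omega$.*

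Equivalently, $\int_0^{x_i}\omega_i(s,x_{-i},\theta)\,ds$ is added to the payoff of player $i$. We take $\sigma\le\min\{1,\mu/(2DN)\}$, so the perturbed games are $\mu/2$-interior. Unless stated otherwise, $D=240(p+2)$.

Let $P\ge4$ bound $N$, $1/\sigma$, and the norms of the derivatives of $F$ of orders $1$ through $3p+2$ on $\Omega\times\Theta$, for all coefficients in $[-2\sigma,2\sigma]$. For fixed $p$, we can take $P$ polynomial in $m$, $1/\sigma$, and a bound on the partial derivatives of $\bar F$. Constants $c$, $C$, and $O(1)$ depend only on $p$.

## 4. EMPIRICAL DESIGN ANALYSIS

### 4.1 A Design Problem with a Narrow Window

We first show that some random perturbations fail to remove windows. Proofs not given in the text appear in the Appendix.

PROPOSITION 1. *Let $p=D=1$. For every large even $m$ there is an instance with $P=m^{O(1)}$ such that $\sup_\Theta\underline W=1/20$ almost surely, while $\Pr\{\underline W(\theta)>1/50\}\le2^{-m/5}$ for each fixed $\theta$.*

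Any fixed grid with at most $2^{m/6}$ points thus misses the optimum with probability tending to one. In the example, exponentially many bad equilibria share one Jacobian, and none survives when it is singular. Perturbations of higher degree break this coincidence.

### 4.2 Probabilistic Analysis

We begin at a single setting, where affine noise turns a near-zero into a robust zero.

PROPOSITION 2. *Let $F(x)=\bar F(x)+Gx+b$ be $C^2$ on $\Omega$, with the entries of $G$ and $b$ independent and uniform on $[-\sigma,\sigma]$. Let $P\ge\max\{4,m^2+m,1/\sigma\}$ bound the first two derivatives of $F$. Fix a compact $K\subset[-\frac12,\frac32]^m$ and $0<r\le2^{-6}$. With probability at least $1-P^{C_1}r^{1/6}$, where $C_1$ is absolute, the following holds: if $|F|\le r$ somewhere in $K$, then $F$ is $r$-robust on a ball of radius $r^{1/6}$ centered in $K$.*

The ball need not be near the original near-zero. This freedom avoids a union bound over equilibria.

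An $r$-robust zero is only guaranteed to persist while $\theta$ moves by $r/P$. To treat all settings we therefore need failure probabilities below $r^p$. The next two lemmas reach that level by allowing a second outcome.

Return to degree $D=240(p+2)$. Fix $\theta$, a compact $K\subset X$, and $\delta\in(0,1/2]$. Let $K^+$ be the closed $\delta/2$-neighborhood of $K$, and set
$$Z=\{x\in K^+:|F(x,\theta)|\le r\},\quad M=12(p+2),\quad\kappa=r^{c_0},\quad\lambda=\kappa^{1/(20M^2)}.$$
Call $Z$ *spread* if it contains $M$ points at pairwise distance at least $\kappa$.

LEMMA 3. *There is $c_0=c_0(p)\in(0,1/40]$ with the following property. For $r\le P^{-C}$, the probability that $Z$ is spread, but $F(\cdot,\theta)$ is $r$-robust on no ball of radius $(2r)^{1/6}$ centered in $K^+$, is at most $r^{p+2}$.*

LEMMA 4. *There is $k=k(p)$ with the following property. For $r\le P^{-C}$, the probability that $Z$ is not spread, but some $x\in K$ has $|F(x,\theta)|\le r/2$ and $s_{k+1}\le\lambda$, is at most $r^{p+2}$.*

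When no robust zero is available, we can thus eliminate all but $k$ equations. The next definition records the first-order conditions at the deepest point of a window of the reduced system.

DEFINITION 4. *Let $T\subset[0,1]^q$ be an open box, $0\le q\le p$, and let $g:\mathbb R^k\times T\to\mathbb R^k$. A* critical configuration of depth $\psi>0$ *consists of $\theta\in T$, distinct points $y_1,\dots,y_j$ with $1\le j\le q+1$, unit vectors $w_i$, and positive weights $\nu_i$ summing to one, such that*
$$g(y_i,\theta)=\psi w_i,\qquad w_i^{\top}\partial_yg(y_i,\theta)=0,\qquad\sum_i\nu_iw_i^{\top}\partial_\theta g(y_i,\theta)=0.\tag{2}$$

LEMMA 5. *Let $f:\mathbb R^k\times T\to\mathbb R^k$ have $C^{3p+2}$ norm at most $\Lambda$, where $\Lambda\ge2$. Let $\pi$ be a polynomial map of degree at most $3p+2$ with independent coefficients uniform on $[-1/\Lambda,1/\Lambda]$. For $t\in(0,1]$, the probability that $f+\pi$ has a critical configuration of depth at most $t$, with all $|y_i|<\Lambda$, is at most $\Lambda^Ct^c$. Here $C,c>0$ depend only on $k$ and $p$.*

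## 5. CONVERGENCE RESULTS

These tools yield a statement about arbitrary smooth systems of equations. It does not use Definition 1.

THEOREM 6. *Fix a compact $K\subset X$ and $\delta,\gamma\in(0,1/2]$, and let $\varepsilon=(\gamma\delta/P)^{C}$ for a sufficiently large $C=C(p)$. With probability at least $1-\gamma$, the following holds for all $\theta\in\Theta$. If $F(\cdot,\theta)$ has no zero within $\delta$ of $K$, then some $\theta'\in\Theta$ within $\delta$ of $\theta$ satisfies $|F(x,\theta')|\ge\varepsilon$ for all $x\in K$.*

Taking $K$ to be a set of low-welfare profiles gives our main result.

THEOREM 7. *In the model of Section 3, fix $\delta,\gamma\in(0,1/2]$ and let $\varepsilon=(\gamma\delta/P)^{C}$ for a sufficiently large $C=C(p)$. With probability at least $1-\gamma$, every $\theta\in\Theta$ is within $\delta$ of some $\theta'\in\Theta$ such that*
$$\underline W_\varepsilon(\theta'')\ge\underline W(\theta)-\delta\quad\text{for all }\theta''\in\Theta\text{ with }|\theta''-\theta'|\le\varepsilon .$$
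*In particular, every finite $\varepsilon$-dense set $\Theta'\subset\Theta$ then satisfies*
$$\sup_\Theta\underline W-\delta\ \le\ \max_{\Theta'}\underline W_\varepsilon\ \le\ \sup_\Theta\underline W.$$

Now suppose that a simulator run at $\theta$ returns an independent random payoff function on $X$, for instance by fixing a random seed. Assume that its mean is the true payoff function and that its components are bounded by $P$ and $P$-Lipschitz.

At each point of an $\varepsilon$-dense regular grid $\Theta'$, the designer averages $n$ runs. Let $\hat W(\theta)$ be the least welfare among the $\varepsilon/2$-equilibria of this empirical game, and let $\hat\theta$ maximize $\hat W$ over $\Theta'$.

COROLLARY 8. *A total of $(P/(\gamma\delta))^{O(1)}$ runs ensures, with probability at least $1-2\gamma$ over the perturbation and the data, that*
$$\sup_\Theta\underline W-\delta\ \le\ \hat W(\hat\theta)\ \le\ \underline W(\hat\theta).$$

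PROOF. Apply Hoeffding's inequality on an $\varepsilon/(16P)$-net of $X$. With
$$n=O\!\left(P^2\varepsilon^{-2}\big[m\log(P/\varepsilon)+\log(|\Theta'|/\gamma)\big]\right),$$
all empirical payoffs are within $\varepsilon/4$ of the truth, except with probability $\gamma$. The empirical $\varepsilon/2$-equilibria then include $\mathcal N_0(\theta)$ and lie in $\mathcal N_\varepsilon(\theta)$. Hence $\underline W_\varepsilon\le\hat W\le\underline W$ on $\Theta'$, and Theorem 7 applies. □

On this event, a threshold question of the kind posed in [16] is answered up to $\delta$. If $\hat W(\hat\theta)\ge\alpha$, every equilibrium at $\hat\theta$ meets the target $\alpha$. If $\hat W(\hat\theta)<\alpha-\delta$, every setting in the continuum has an equilibrium that misses it.

## 6. RELATED WORK

The design model and the use of approximate equilibria as a set estimator come from [16]. Tuyls et al. [15] and Cousins et al. [9] give finite-sample containments between approximate equilibria of true and empirical games, and Corollary 8 uses that argument. Areyan Viqueira et al. [3] prove design guarantees for a finite design space when agents play approximate equilibria. Our benchmark is exact equilibrium over a continuum.

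That approximate solutions lie near exact ones is a classical principle [2], but the worst-case rate can be extremely poor [10]. Bolte et al. [7] show how irregular the value functions of smooth bilevel problems can be.

Smoothed analysis is due to Spielman and Teng [14]. Quantitative Sard theorems [17] and smoothed condition estimates for real polynomial systems [8] control all solutions, with constants exponential in the dimension. The closest model is that of Attias et al. [4], who add random affine maps to smooth equilibrium problems. Their regularity bound along a one-parameter homotopy is exponentially small in the dimension.

Two proof ideas have direct precedents. Selecting an extremal solution before revealing part of the noise, as in Proposition 2, follows Beier and Vöcking [5]. Comparing a smooth random field with a random polynomial through interpolation, as in Lemma 5, is the method of Gass and Stecconi [11]; see also [1].

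## 7. CONCLUSION

For smoothed interior games with a fixed number of design parameters, polynomially much simulation data supports conclusions about every setting and every equilibrium.

The exponents are large, and the result is not a practical simulation budget. It counts sampled payoff functions and does not bound the cost of evaluating or solving empirical games. It does not cover boundary equilibria or mixed equilibria of finite games, and we do not claim that the supply-chain game satisfies its hypotheses. The least perturbation degree that suffices remains open: it lies between $2$ and $240(p+2)$.

## APPENDIX

## A. PROOFS

We identify polynomials with their coefficient vectors. Two devices recur.

**Resampling.** Let $\omega$ be uniform on a cube $Q\subset\mathbb R^N$ of half-side $a$, and let $2Q$ be the concentric cube of twice the side. Let $\zeta$ be any random vector with $\|\zeta\|_\infty\le a/N$. For Borel $B\subset Q$,
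$$\Pr\{\omega\in B\}\le e\sup_{\omega'\in2Q}\Pr\{\omega'+\zeta\in B\}.\tag{3}$$
Indeed, $B-\zeta$ has the volume of $B$ and lies in the concentric cube of half-side $a(1+1/N)$, whose volume is at most $e\operatorname{vol}Q$. Averaging over $\zeta$ gives (3).

**Shears.** Write $a_\beta$ for column $\beta$ of $J$, and $J_\beta$ for $J$ without that column. Adding $t(x_\beta-z)$ to $F$, where $t\in\mathbb R^m$ and $|z|\le2$, adds $t$ to $a_\beta$. It changes neither $J_\beta$ nor the values of $F$ on the hyperplane $x_\beta=z$.

A *random shear* takes $t$ uniform on $[-\sigma/(2P),\sigma/(2P)]^m$, which is admissible in (3). An orthonormal basis of a $j$-dimensional subspace has a $j\times j$ minor of absolute value at least $m^{-j/2}$, by Cauchy–Binet. So the projection of $t$ onto a fixed such subspace lies in a given ball of radius $s$ with probability at most
$$(2P^3s)^j.\tag{4}$$

### A.1 Proof of Proposition 1

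Let $m=2n+2$, and name the strategies $x_1,y_1,\dots,x_n,y_n,z,z'$. Choose smooth functions $h_0,h_1:\mathbb R\to[\frac14,\frac34]$ such that $h_0=\frac14$ below $0.3$, $h_0=\frac34$ above $0.7$, and $h_1$ is the identity on $[0.3,0.7]$.

Given numbers $A_s\in[-0.1,0.1]$ for $s\in\{\frac14,\frac34\}^n$, let $A$ be their multilinear interpolant. Define
$$\bar F_{x_i}=h_0(y_i)-x_i,\qquad\bar F_{y_i}=h_0(x_i)-y_i,$$
$$\bar F_z=h_1(z')+A(h_0(x_1),\dots,h_0(x_n))-z,$$
$$\bar F_{z'}=\tfrac12+(\theta+\tfrac12)(h_1(z)-\tfrac12)-z'.$$
Integrating each component in its own variable gives $\frac18$-interior games. Their partial derivatives of any fixed order are bounded independently of $m$. Take $\sigma=1/(16N)$, so that $m\sigma\to0$.

Let $o_s$ be the profile with $x=y=s$ and $z=z'=\frac12$. Let $W$ be the sup-norm distance to $\{o_s\}$, truncated at $1/20$.

Within sup-norm distance $1/20$ of $o_s$, the perturbed field is affine in the profile, with a linear part independent of $s$. Solve all of these affine equations except that of player $z$ for the other coordinates. For $z\in[0,1]$, the solutions are within $\frac32|z-\frac12|+O(m\sigma)$ of the coordinates of $o_s$. The remaining equation is
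$$a(\theta)(z-\tfrac12)+A_s+e_s(\theta)=0.$$
Here $a(\theta)-(\theta-\frac12)$ and $e_s(\theta)$ are affine in $\theta$, have coefficients $O(m\sigma)$, and do not depend on $A$.

Thus $a$ vanishes at some $\theta^*\in\Theta$. The constant coefficient of $\omega_z$ shifts every $e_s$ and does not affect $a$. Almost surely, then, none of these equations is solvable at $\theta^*$, and $\underline W(\theta^*)=1/20$.

Now draw the $A_s$ independently and uniformly. For fixed $\omega$ and $\theta$, some $s$ has $|A_s+e_s(\theta)|\le2^{-n/2}$, except with probability $\exp(-2^{n/2})$. Take a union bound over a $2^{-n/2}$-net of $\Theta$. We can then fix $A$ so that, with probability at least $1-2^{-m}$ over $\omega$, every $\theta$ has an $s$ with $|A_s+e_s(\theta)|\le2^{1-n/2}$.

On that event, $\underline W(\theta)\le1/50$ whenever $|a(\theta)|\ge400\cdot2^{-n/2}$. The coefficient of $z$ in $\omega_z$ enters $a$ additively. For fixed $\theta$, the last inequality therefore fails with probability $O(2^{-n/2}/\sigma)$, which gives the result.

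### A.2 Proof of Proposition 2

Put $\eta=r^{1/5}$. In this proof, $\lesssim$ hides factors $(P\log(1/\eta))^{O(1)}$ with absolute exponents. We may assume that $\eta\le P^{-C}$ for a large absolute $C$, since otherwise the bound is vacuous. It suffices to show that the failure probability is $\lesssim\eta$.

Define
$$\Delta=\det(I+\eta^{-4}JJ^\top),\qquad\Delta_\beta=\det(I+\eta^{-4}J_\beta J_\beta^\top).$$
Choose an integer $H\lesssim1$ such that $1\le\Delta<2^H$ everywhere. The rank-one determinant formula gives
$$\frac{\Delta}{\Delta_\beta}=1+\max_{|w|=1}\frac{(w\cdot a_\beta)^2}{\eta^4+|J_\beta^\top w|^2}.\tag{5}$$
Say that $x$ has *level* $\ell$ if $\operatorname{dist}(x,K)\le\ell\eta^3$ and $|F(x)|\le(2\ell+1)r$.

**Claim:** Except with probability $\lesssim\eta$, if some point has level $0$, then some point of level at most $H$ has $s_2>\eta^2$.

Fix $\beta$, $\ell\le H$, and a multiple $z\in[-1,2]$ of $\eta^3/\sqrt m$. Let $S$ be the compact set of level-$\ell$ points with $x_\beta=z$ at which $|J_\beta^\top w|\le2\eta^2|w|$ on some two-dimensional subspace. Call $(\beta,\ell,z)$ *bad* if $S\ne\emptyset$ and
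$$\max_S\Delta<24m\max_S\Delta_\beta .$$

A random shear leaves $S$ and $\Delta_\beta$ unchanged. We can therefore fix a maximizer of $\Delta_\beta$, and its subspace, before drawing $t$. By (5), badness forces the projection of $a_\beta$ onto that subspace to have norm at most $\sqrt{120m}\,\eta^2$. By (3) and (4), this has probability $\lesssim\eta^4$. There are $\lesssim\eta^{-3}$ triples, so none is bad except with probability $\lesssim\eta$.

Suppose that none is bad, and that $x$ has level $\ell<H$ and $s_2\le\eta^2$. Choose a unit $v$ with $|Jv|\le\eta^2$, and $\beta$ with $|v_\beta|\ge m^{-1/2}$. Move at most $\eta^3$ along $v$ to a point $x'$ whose coordinate $\beta$ is a grid value $z$.

The field changes by at most $\eta^5+P\eta^6\le2r$, so $x'$ has level $\ell+1$. The Jacobian changes by at most $P\eta^3$. Hence $|Jv|\le2\eta^2$ and $s_2\le2\eta^2$ at $x'$, and $x'$ belongs to the set $S$ of $(\beta,\ell+1,z)$. Since $\log(1+s^2/\eta^4)$ is $\eta^{-2}$-Lipschitz in $s$, we also have $\Delta(x')\ge\Delta(x)/2$.

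At $x'$, every unit $w$ satisfies $|w\cdot a_\beta|\le\sqrt m(2\eta^2+|J_\beta^\top w|)$. So (5) gives $\Delta(x')\le6m\Delta_\beta(x')$. As the triple is not bad, some point of level $\ell+1$ has
$$\Delta\ge24m\Delta_\beta(x')\ge2\Delta(x).$$
This doubling cannot occur $H$ times, which proves the claim.

Let $x$ be the point supplied by the claim. Put $J=J(x)$, $E=(2H+1)r\lesssim\eta^5$, and $\lambda_0=\eta^2/(16P)$. All points used below lie in the ball of radius $r^{1/6}$ about a nearest point of $K$. Let $\mathcal G$ be the closed set of coefficient vectors for which $F$ is $r$-robust on some ball of that radius centered in $K$.

*Case 1: $s_1>\lambda_0$.* Let $\tilde F$ be continuous and within $r$ of $F$. By Taylor's theorem and $E/\lambda_0^2\lesssim\eta$, the map $\xi\mapsto\xi-J^{-1}\tilde F(x+\xi)$ preserves the ball $|\xi|\le3E/\lambda_0$. Brouwer's theorem gives a zero, so $\omega\in\mathcal G$.

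*Case 2: $s_1\le\lambda_0$.* Let $v,w$ be right and left unit singular vectors for $s_1$. Choose $\alpha,\beta$ with $|w_\alpha|,|v_\beta|\ge m^{-1/2}$. Let $J_0$ be $J$ without row $\alpha$ and column $\beta$, regarded as acting on vectors with $\xi_\beta=0$.

The component of such a $\xi$ orthogonal to $v$ has norm at least $|\xi|/\sqrt m$, and $|w\cdot J\xi|\le\lambda_0|\xi|$. Therefore
$$\eta^2|\xi|/\sqrt m\le|J\xi|\le(1+\sqrt m)|J_0\xi|+\sqrt m\,\lambda_0|\xi|,$$
which gives $|J_0\xi|\ge4\lambda_0|\xi|$.

Put $R=\lambda_0/(2P)$ and $h=R/(3\sqrt m)$. Consider the tube
$$y=x+\tau v/v_\beta+\xi,\qquad0\le\tau\le3h,\quad\xi_\beta=0,\quad|\xi|\le R.$$
On it, $|y-x|\le2R$. Write $F_{-\alpha}$ for the components other than $\alpha$. If $\tilde F_{-\alpha}$ is within $r$ of $F_{-\alpha}$, then
$$|\xi-J_0^{-1}\tilde F_{-\alpha}(y)|\le\frac{2E+\lambda_0R+2PR^2}{4\lambda_0}\le R.\tag{6}$$

Let $\Sigma_0$ and $\Sigma_1$ consist of the tube points with $|F_{-\alpha}|\le E$ at $\tau=0$ and $\tau=3h$, respectively. For $y,y'$ in the same $\Sigma_i$, the difference $F(y)-F(y')$ is within $\lambda_0|y-y'|$ of $J(y-y')$. The rows other than $\alpha$ give $3\lambda_0|y-y'|\le2E$. Consequently $|w\cdot(F(y)-F(y'))|\le2E$, and
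$$|F_\alpha(y)-F_\alpha(y')|\le4\sqrt mE.$$
Set $E'=5\sqrt mE$. Since $x\in\Sigma_0$, we have $|F_\alpha|\le E'$ on $\Sigma_0$. For some sign $\varsigma$, we have $\varsigma F_\alpha\ge-E'$ on $\Sigma_1$.

Choose $z\in h\mathbb Z\cap[x_\beta+h,x_\beta+2h]$, and let $\zeta$ be the affine field $\varsigma(y_\beta-z)e_\alpha$, where $e_\alpha$ is a coordinate vector. Let $t\ge t_0=3E'/h$, and let $\tilde F$ be continuous and within $r$ of $F+t\zeta$. Then $\varsigma\tilde F_\alpha$ is negative on $\Sigma_0$ and positive on $\Sigma_1$.

By (6) and Brouwer's theorem, the map
$$(\tau,\xi)\mapsto\big(\operatorname{proj}_{[0,3h]}(\tau-\varsigma\tilde F_\alpha(y)),\ \xi-J_0^{-1}\tilde F_{-\alpha}(y)\big)$$
has a fixed point. There $\tilde F_{-\alpha}=0$, so the signs on $\Sigma_0$ and $\Sigma_1$ exclude $\tau\in\{0,3h\}$. Hence $\tilde F_\alpha=0$ as well. We have shown that $\omega+t\zeta\in\mathcal G$ for all $t\ge t_0$.

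For fixed $\zeta$, the vectors outside $\mathcal G$ with this property meet each line $\{\omega'+t\zeta\}$ within a $t$-interval of length $t_0$. By (3), their probability is $\lesssim t_0$. There are $\lesssim1/h$ choices of $\zeta$, so the total is $\lesssim E/h^2\lesssim\eta$.

### A.3 Proof of Lemma 3

We give each of the $M$ near-zeros its own independent affine noise.

Suppose that $x^1,\dots,x^M$ witness that $Z$ is spread. For each pair, select a coordinate in which the two points differ by at least $\kappa/\sqrt m$. Form a linear function $\ell$ of the selected coordinates, with coefficients uniform in $\{1,\dots,M^2\}$. Each pair has $|\ell(x^i-x^j)|<\kappa/(2\sqrt m)$ with probability at most $M^{-2}$. So some such $\ell$ separates all pairs by at least $\kappa/(2\sqrt m)$.

Put $\rho=r^{1/20}\le\kappa^2$, and round each $\ell(x^i)$ to $z_i\in\rho\mathbb Z$. The $z_i$ are bounded by a constant and are at least $\kappa/(4P)$ apart. There are at most $P^{O(1)}\rho^{-M}$ such *patterns* $(\ell,z_1,\dots,z_M)$. Fix one, and set
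$$K_i=\{x\in K^+:|\ell(x)-z_i|\le\rho\}.$$

Hermite interpolation gives univariate polynomials $\chi_i$ of degree less than $20M=D$ such that $\chi_i-\mathbf 1\{i=j\}$ vanishes to order $20$ at each $z_j$. By Cramer's rule and the confluent Vandermonde determinant, their coefficients are at most $(P/\kappa)^{O(1)}$. Define
$$\zeta(x)=\sum_{i=1}^M\chi_i(\ell(x))(G_ix+b_i),$$
with all entries of the $G_i$ and $b_i$ independent and uniform on $[-\sigma',\sigma']$.

Take $\sigma'=(\kappa/P)^{C_2}$. For a large $C_2$, independent of $c_0$, the vector $\zeta$ is admissible in (3), and
$$|\zeta(x)-G_ix-b_i|\le\rho^{20}=r\quad\text{whenever }x\in\Omega,\ |\ell(x)-z_i|\le2\rho.\tag{7}$$

Fix $\omega'$ as in (3), and let $F'=\bar F+\omega'$. Apply Proposition 2 to $F'+G_ix+b_i$ and $K_i$, with tolerance $2r$ and with $1/\sigma'$ in the role of $P$. The $M$ applications are independent. If $c_0C_1C_2\le1/50$, each fails with probability at most
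$$(\sigma')^{-C_1}(2r)^{1/6}\le r^{1/7}.$$

Suppose that $F'+\zeta$ exhibits the event of the lemma with this pattern. By (7), the hypothesis of every application holds. The conclusion of any one would give a ball inside the corresponding slab in (7), on which $F'+\zeta$ is $r$-robust. So all $M$ applications fail. Summing over patterns bounds the probability by
$$P^{O(1)}r^{M/7-M/20}\le r^{p+2}.$$

### A.4 Proof of Lemma 4

Choose the constant $k$ so that $\lambda^k\le r^{p+4}$. The event is empty unless $m>k$.

Suppose that it occurs at $x$. Choose a unit $v$ with $|Jv|\le\lambda$, and $\beta$ with $|v_\beta|\ge m^{-1/2}$. Round $x_\beta$ to a multiple $z$ of $r/(2P)$. The new point lies in the slice $Z\cap\{x_\beta=z\}$, which is not spread. At that point, $s_{k+1}\le2\lambda$ and $|Jv|\le2\lambda$.

Fix $(\beta,z)$ and apply a random shear. The slice does not depend on $t$, so we can fix a maximal $\kappa$-separated subset of it in advance. If the event occurs through this slice, that subset has fewer than $M$ members. Moreover, one member has $s_{k+1}\le3\lambda$ and $|Jv|\le3\lambda$.

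At that member, $|J_\beta^\top w|\le3\lambda|w|$ on some $k$-dimensional subspace. Since $J_\beta$ does not depend on $t$, this subspace can also be fixed in advance. Its unit vectors satisfy
$$|w\cdot a_\beta|\le\sqrt m\,(|Jv|+|J_\beta^\top w|)\le6\sqrt m\,\lambda .$$
By (3) and (4), the probability is at most $P^{O(1)}\lambda^k$. Summing over $(\beta,z)$ gives $P^{O(1)}\lambda^k/r\le r^{p+2}$.

### A.5 Proof of Lemma 5

We use Kergin interpolation [12, 13]. Given nodes $z_0,\dots,z_n$ in a convex domain and $f\in C^n$, the polynomial
$$\sum_{i=0}^n\int_{S_i}D^if\Big(\sum_{l=0}^i\tau_lz_l\Big)(z-z_0,\dots,z-z_{i-1})\,d\tau,$$
where $S_i$ is the standard $i$-simplex, matches $f$ through order $a-1$ at every node repeated $a$ times.

Repeat each point $(y_i,\theta)$ three times. This yields a polynomial map of degree at most $3p+2$ that matches $f$ through order two at these points. By the formula, its coefficients are at most $\Lambda^{O(1)}$, *however close the points are*.

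Fix $j$. The tuples $\mathbf c=(\theta,(y_i),(w_i),\nu,\psi)$ with $|y_i|<\Lambda$ form a manifold of dimension $q+2jk$, which is also the number of equations in (2). Write these equations as $\mathcal E(\mathbf c,f+\pi)=0$.

They are affine in $\pi$, with a linear part $L_{\mathbf c}$ that does not depend on $f$. This linear part is onto, because values and first derivatives at $j$ distinct points can be prescribed in degree $2j-1$. The area and coarea formulas on the $C^1$ manifold $\{\mathcal E=0\}$ therefore give the Kac–Rice identity: for Borel $B$,
$$\int_B\#\{\mathbf c:\mathcal E=0,\ \psi\le t\}\,d\pi=\int_{\psi\le t}\int_{\{\pi\in B:\,\mathcal E=0\}}\frac{|\det\partial_{\mathbf c}\mathcal E|}{\sqrt{\det L_{\mathbf c}L_{\mathbf c}^\top}}\,d\pi\,d\mathbf c.\tag{8}$$
The inner integral uses Lebesgue measure on an affine subspace.

Take $B$ to be the support of $\pi$. For fixed $\mathbf c$, both $\mathcal E$ and $\partial_{\mathbf c}\mathcal E$ involve only derivatives through order two at the points $(y_i,\theta)$. Translating $\pi$ by the Kergin interpolant of $f$ thus turns the inner integral into the one for $f=0$, taken over a translate of $B$. Every such translate lies in one ball about the origin, of radius $\Lambda^{O(1)}\ge1$.

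Now read (8) backward with $f=0$ and that ball, and rescale $\pi$ and $\psi$ together. The probability in the lemma, for this $j$, is at most
$$\Lambda^{O(1)}\int_{|\pi|\le1}\#\{\mathbf c:\mathcal E(\mathbf c,\pi)=0,\ \psi\le t\}\,d\pi,\tag{9}$$
where we may allow all $y_i\in\mathbb R^k$ and $\theta\in\mathbb R^q$. The integral no longer depends on $f$, $T$, or $\Lambda$.

By Sard's theorem, almost every $\pi$ has only isolated solutions $\mathbf c$. The solution sets form a semialgebraic family. So the $\pi$ with finitely many solutions form a semialgebraic set of full measure, on which the number of solutions is uniformly bounded [6].

Over this set, the pairs $(\pi,\psi)$ arising from solutions form a semialgebraic set with empty interior. They therefore satisfy a nonzero polynomial equation $\sum_ia_i(\pi)\psi^i=0$. Since $\psi>0$, we may divide by a power of $\psi$ and assume that $a_0\not\equiv0$.

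A solution with $\psi\le t$ and $|\pi|\le1$ then forces $|a_0(\pi)|\le Ct$. This sublevel set of a fixed nonzero polynomial has volume $O(t^c)$. Substituting in (9) and summing over $j$ proves the lemma.

### A.6 Proof of Theorem 6

Let $r$ be a large constant power of $\gamma\delta/P$. We may then assume that $\lambda\le\delta/2$, and that $1/\lambda$ exceeds each factor $P^{O(1)}$ below. The tolerance $\varepsilon$ will be a large constant power of $r$.

Divide $\Theta$ into equal closed cubes $T$, and the coefficient cube into equal cubes $Q$. Choose sides $r/P^{O(1)}$ so small that $F$ and $J$ change by at most $r/4$, at each $x\in\Omega$, as $(\theta,\omega)$ ranges over $T\times2Q$.

Call $T$ *shallow* if some $\theta\in T$ has no zero within $\delta$ of $K$, while every $\theta\in T$ has an $x\in K$ with $|F(x,\theta)|<\varepsilon$. It suffices to show that, with probability at least $1-\gamma$, no cube is shallow.

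Apply Lemmas 3 and 4 at the centers of the $P^{O(1)}r^{-p}$ cubes $T$. Except with probability $r$, each center satisfies one of two conditions.

1. The field is $r$-robust on a ball within $\delta$ of $K$. Then every $\theta\in T$ has a zero there, so $T$ is not shallow.
2. The set $Z$ is not spread, and $s_{k+1}>\lambda$ at every $x\in K$ with $|F|\le r/2$.

Fix $T$, and fix a cube $Q$ containing some $\omega_0$ for which the second condition holds. We will prove
$$\Pr\{T\text{ is shallow}\mid\omega\in Q\}\le r^{-O(1)}\varepsilon^c.\tag{10}$$
Averaging over $Q$, summing over $T$, and choosing $\varepsilon$ then bounds the total failure probability by $2r\le\gamma$. Below, $F^0$ and $Z$ refer to $\omega_0$ and the center of $T$.

*Clusters.* A maximal $\kappa$-separated subset of $Z$ has fewer than $M$ points. One of the intervals $(\lambda^{10j+10},\lambda^{10j})$, $1\le j\le M^2$, contains none of their pairwise distances. Put $R=\lambda^{10j+5}$, so that $r\le R\le\lambda^{15}$. Any two points of $Z$ are then at distance
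$$\text{at most }\lambda^4R\quad\text{or at least }R/\lambda^4.\tag{11}$$

This partitions $Z$ into fewer than $M$ clusters. From each cluster that meets $\{x\in K:|F^0(x)|\le r/2\}$, choose a point $x^i$ of that set. If there is no such cluster, $T$ is not shallow for any $\omega\in Q$.

**Claim:** There are matrices $V\in\mathbb R^{m\times k}$ and $Y\in\mathbb R^{k\times m}$ of norm $O(1)$ such that $|Y(x^i-x^j)|\ge c|x^i-x^j|$ for all $i,j$, and each matrix
$$\mathcal B_i=\begin{pmatrix}\partial_xF^0(x^i)&-V\\Y&0\end{pmatrix}$$
has least singular value at least $\lambda^2$. When $m\le k$, we replace $k$ by $m$ here and below.

If $m\le k$, take $V=Y=I$. Otherwise, consider one index $i$. Taking for $V$ and $Y$ the left and right singular vectors of the $k$ smallest singular values gives $|\det\mathcal B_i|=\prod_{l>k}s_l$. For one pair $i\ne j$, a suitable $Y$ of norm one gives $|Y(x^i-x^j)|^2=|x^i-x^j|^2$.

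Take a linear combination of these at most $M^2$ choices of $(V,Y)$, with weights in $[0,1]$. Each quantity just mentioned, divided by its target value, is a polynomial of bounded degree in the weights with supremum norm at least one. For a small constant $c$, each is below $c$ in absolute value on a set of measure less than $M^{-2}$. So some weights make all of them at least $c$.

Finally, $\mathcal B_i$ differs from $\operatorname{diag}(\partial_xF^0(x^i),0)$ by a matrix of rank at most $2k$. By interlacing, the product of its singular values other than the least is at most $\|\mathcal B_i\|^{2k}\prod_{l>k+1}s_l$. The least is therefore at least $s_{k+1}/P^{O(1)}\ge\lambda^2$. This proves the claim.

*Reduction.* Apply (3) in $Q$ with
$$\zeta(x,\theta)=V\pi(Yx,\theta),$$
where $\pi$ is as in Lemma 5, in all $k+p$ variables, and $\Lambda$ is a large constant power of $1/r$. Fix $\omega'\in2Q$, and put $F'=\bar F+\omega'$.

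For $\theta\in T$, define $\Psi_\theta(x,v)=(F'(x,\theta)-Vv,\ Yx)$. On the ball of radius $\lambda^3$ about $(x^i,0)$, its derivative is within $\lambda^2/2$ of $\mathcal B_i$. On that ball, therefore,
$$|\Psi_\theta(a)-\Psi_\theta(a')|\ge\tfrac12\lambda^2|a-a'|.\tag{12}$$
By the contraction principle, the image contains the ball of radius $\lambda^5/2$ about $\Psi_\theta(x^i,0)$.

Let $B_i$ be the closed ball of radius $R$ about $Yx^i$. The doubled balls are disjoint, by (11) and the claim. On each doubled ball, define
$$(\xi(y,\theta),f(y,\theta))=\Psi_\theta^{-1}(0,y).$$
Implicit differentiation bounds the derivatives of $f$ through order $3p+2$ by $\lambda^{-O(1)}$. Using cutoffs equal to one on the $B_i$, extend $f$ from these balls to $\mathbb R^k\times T$ with $C^{3p+2}$ norm at most $\Lambda$.

Put $g=f+\pi$ and $F=F'+\zeta$. Neither $\xi$ nor $f$ depends on $\pi$, and on each $B_i$ we have
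$$F(\xi(y,\theta),\theta)=Vg(y,\theta).\tag{13}$$

*Depth of the window.* Suppose that $\omega'+\zeta\in Q$ and that $T$ is shallow for $F$. Define
$$\psi=\max_{\theta\in T}\ \min_{y\in\bigcup B_i}|g(y,\theta)|.$$
We make three observations.

First, (12) gives $|\xi-x^i|\le2(R+r)/\lambda^2<R/\lambda^4\le\delta/2$ on $B_i$. Thus $\xi\in K^+$, and by (13) a zero of $g$ gives a zero of $F$ in $K^+$. Some $\theta\in T$ has no such zero, so $\psi>0$.

Second, each $\theta\in T$ has an $x\in K$ with $|F(x,\theta)|<\varepsilon$. Then $|F^0(x)|\le r/2$, so $x$ is within $\lambda^4R$ of some $x^i$, and $y=Yx\in B_i$. The point $(x,-\pi(y,\theta))$ lies in the ball on which (12) holds, and $\Psi_\theta$ sends it to $(F(x,\theta),y)$. Hence $|g(y,\theta)|\le2\varepsilon/\lambda^2$, and so $\psi\le2\varepsilon/\lambda^2$.

Third, on $\partial B_i$ we have $|\xi-x^i|\ge R/\|Y\|>\lambda^4R$. By (11), $\xi\notin Z$. So $|F(\xi,\theta)|\ge3r/4$, and (13) gives $|g|\ge cr>\psi$ there.

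The maximum defining $\psi$ is attained at some $\theta^*$ in the relative interior of a face of $T$. All minimizing $y$ are interior to the balls, so $\partial_y|g|^2=0$ at each. The convex hull of their gradients $\partial_\theta|g|^2$, taken along the face, contains zero. Otherwise a separating direction would increase the minimum. By Carathéodory's theorem, the restriction of $g$ to this face has a critical configuration of depth $\psi\le2\varepsilon/\lambda^2$.

For each of the $3^p$ faces, condition on the monomials of $\pi$ that involve its fixed coordinates, and absorb them into $f$ on the balls $B_i$. Lemma 5 applies to the remaining coefficients. It bounds the probability of such a configuration by $r^{-O(1)}\varepsilon^c$, which proves (10).

### A.7 Proof of Theorem 7

Put $\delta'=\min\{\delta/6,\sigma/(2P)\}$. On $\partial X$ we have $|F|\ge\mu/2\ge\sigma$. Every zero within $\delta'$ of $X$ therefore lies in $X$ and is an equilibrium.

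Let $\theta_0$ range over a $\delta'$-net of $\Theta$, and let $v$ range over the multiples of $\delta'$ in $[-1,1]$. Apply Theorem 6, with distance $\delta'$, to each set
$$K=\{x\in X:W(x,\theta_0)\le v\}.$$
There are $(1/\delta')^{O(1)}$ such sets. With probability at least $1-\gamma$, all the conclusions hold with a common tolerance $\varepsilon'\le\delta'$ that is a constant power of $\gamma\delta/P$.

Given $\theta$, choose $\theta_0$ within $\delta'$ of it, and choose $v$ with
$$\underline W(\theta)-3\delta'\le v<\underline W(\theta)-2\delta'.$$
A zero of $F(\cdot,\theta)$ within $\delta'$ of $K$ would be an equilibrium with welfare at most $v+2\delta'$, which is impossible. So some $\theta'$ within $\delta'$ of $\theta$ has $|F(\cdot,\theta')|\ge\varepsilon'$ on $K$.

Take $\varepsilon<(\varepsilon')^2/(8mP)$. If $|\theta''-\theta'|\le\varepsilon$, then $|F(\cdot,\theta'')|\ge\varepsilon'/2$ on $K$. By (1), no $\varepsilon$-equilibrium at $\theta''$ lies in $K$. Since $|\theta''-\theta_0|\le3\delta'$, we conclude that
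$$\underline W_\varepsilon(\theta'')\ge v-3\delta'\ge\underline W(\theta)-\delta .$$
The statement about $\Theta'$ follows because $\Theta'$ contains such a $\theta''$ for every $\theta$, and $\underline W_\varepsilon\le\underline W$.
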